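# THE SIZE OF THE EFFICIENT FRONTIER IN PREEMPTIVE SCHEDULING WITH CONTROLLABLE PROCESSING TIMES ON PARALLEL MACHINES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the trade-off between the total compression cost and the makespan or the maximum lateness of $n$ preemptive jobs, when the number of machines is part of the input. For identical, uniform, and unrelated machines, with or without release dates and deadlines, we determine exactly when the efficient frontier has polynomial size. On uniform machines with release dates, the frontier for the maximum lateness can have $n^{\Omega(\log n)}$ break points. The same holds on identical machines with release dates if the lateness is weighted. On unrelated machines, the frontier for the makespan can have $2^{\Omega(n)}$ break points, either without release dates or with release dates and four machines. In all remaining unweighted cases the frontier can be computed in polynomial time. We also show that the exponent $\log n$ has the right order when boundedly many distinct time windows overlap.

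**Key words.** submodular optimization, parallel machine scheduling, controllable processing times, bicriteria problems, parametric complexity

**AMS subject classifications.** 90B35, 90C27, 90C31

## 1. Introduction.

The jobs of a set $N=\{1,\dots,n\}$ are to be processed on $m$ parallel machines, $2\le m\le n$. The processing requirement $p(j)$ of job $j$ is selected from an interval $[l(j),u(j)]$, where $l(j)\ge0$. The difference $x(j)=u(j)-p(j)$ is the *compression amount*, and $W=\sum_j w(j)x(j)$ is the *total compression cost*, where $w(j)\ge0$. Preemption and migration are allowed. At any moment a job occupies at most one machine, and a machine serves at most one job.

The machines are *identical* ($P$) if they all have speed 1, and *uniform* ($Q$) if they have speeds $s_1\ge\dots\ge s_m>0$. They are *unrelated* ($R$) if machine $i$ processes job $j$ at a speed $s_{ij}\ge0$.

A job may have a release date $r(j)$, a hard deadline $\bar d(j)\ge r(j)$, and a due date $d(j)$. Let $C(j)$ be its completion time; a job of length zero completes at its release date. The time criterion $F$ is the makespan $C_{\max}=\max_jC(j)$ or the maximum lateness $L_{\max}=\max_j(C(j)-d(j))$. We also consider the weighted lateness $L^v_{\max}=\max_j(C(j)-d(j))/v(j)$, where $v(j)>0$.

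The Pareto-optimal pairs $(F,W)$ form the *efficient frontier*, and solving the bicriteria problem means listing its break points. We denote such a problem by $\alpha|\beta|(F,W)$, where $\alpha\in\{P,Q,R\}$ and $\beta\subseteq\{r(j),\bar d(j)\}$. Preemption and controllable processing times are always assumed and are left out of the notation.

Polynomial algorithms for single machine problems of this kind are given by Van Wassenhove and Baker [15] and by Hoogeveen and Woeginger [7]. Nowicki and Zdrzałka [9] solve $P||(C_{\max},W)$. Shakhlevich and Strusevich [11, 12] improve their running time and solve $Q||(C_{\max},W)$. Shioura, Shakhlevich, and Strusevich [13] propose a general method, which expresses the frontier through submodular rank functions. They solve $P|r(j)|(C_{\max},W)$ in $O(n^2\log m)$ time and $Q|r(j)|(C_{\max},W)$ in $O(n^2m)$ time. By time reversal, the latter result also covers $Q||(L_{\max},W)$. See [10, 14] for surveys.

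The formula of [13] remains valid when jobs have both release dates and due dates. It is therefore natural to ask whether it always leads to a polynomial algorithm. We show that it does not, because the frontier itself can be too large, and we locate the boundary.

THEOREM 1. *Let $F\in\{C_{\max},L_{\max}\}$, and let $m$ be part of the input. Problem $\alpha|\beta|(F,W)$ is solvable in polynomial time in each of the following cases:*

(i) *the machines are identical;*

(ii) *the machines are uniform and $F=C_{\max}$;*

(iii) *the machines are uniform and all release dates are zero.*

*In every other case, the number of break points is not bounded by any polynomial in the length of the input.*

The negative part needs no complexity assumption. Table 1 gives the bounds. Its first two rows follow by counting slopes, and the others require new arguments. Our main result is the fourth row.

TABLE 1. *Number of break points of the efficient frontier.*

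| Machines | Criterion | Constraints | Bound |
|---|---|---|---|
| Identical | $C_{\max}$ or $L_{\max}$ | release dates, deadlines | $O(n^4)$ |
| Uniform | $C_{\max}$ | release dates, deadlines | $O(n^3m)$ |
| Uniform | $L_{\max}$ | deadlines | $O(n^5)$ |
| Uniform | $L_{\max}$ | release dates | $n^{\Omega(\log n)}$ |
| Identical | $L^v_{\max}$ | release dates | $n^{\Omega(\log n)}$ |
| Unrelated | $C_{\max}$ | none | $2^{\Omega(n)}$ |
| Four unrelated | $C_{\max}$ | release dates | $2^{\Omega(n)}$ |

We are not aware of earlier superpolynomial bounds for these scheduling problems. The closest results concern parametric network optimization. Carstensen [1] proves an $n^{\Omega(\log n)}$ bound for parametric shortest paths. Mulmuley and Shah [8] simplify her construction, and Gajjar and Radhakrishnan [4] make it planar. We borrow their idea of joining recursive copies by a link that reads one more digit of the parameter, and the quadratic link costs used in [4]. Their networks cannot be used directly, since in our problem a job interacts with every job that is available at the same time, through one common list of speeds. Exponential examples are known for minimum cost flows [16] and for sparse linear programs [5]. Our construction for unrelated machines is modeled on the crossing pattern of Zadeh's network [16].

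Section 2 reduces the problems on uniform machines to a parametric submodular minimization, and section 3 treats the polynomial cases. Section 4 constructs a quadratic function with many minimizers. Section 5 realizes this function by scheduling instances. Section 6 deals with unrelated machines, and section 7 concludes.

## 2. General principles.

Write all three criteria as $\max_j(C(j)-d(j))/v(j)$. Thus $v(j)=1$ for $L_{\max}$, and in addition $d(j)=0$ for $C_{\max}$. A schedule meets the deadlines and has $F\le\theta$ exactly when every job $j$ is processed in its *window*
$$[r(j),D_j(\theta)],\qquad D_j(\theta)=\min\{\bar d(j),\,d(j)+v(j)\theta\}.$$
We consider only those $\theta$ for which $D_j(\theta)\ge r(j)$ for all $j$.

Let $W(\theta)$ be the least cost of such a schedule. This function is nonincreasing, and the frontier is its graph with each horizontal piece replaced by its left endpoint. In particular, every linear piece of negative slope is a segment of the frontier.

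Until section 6 the machines are identical or uniform. Put $s_i=0$ for $i>m$, and let $S(c)=s_1+\dots+s_c$. For $Y\subseteq N$, let $n_Y(\tau)$ be the number of jobs of $Y$ whose windows contain time $\tau$. The processing capacity available to $Y$ is
$$\varphi_\theta(Y)=\int S(n_Y(\tau))\,d\tau. \tag{1}$$
This function is submodular, and a vector $p\ge0$ can be scheduled if and only if $p(Y)\le\varphi_\theta(Y)$ for all $Y$; see [3, 12]. Here $p(Y)=\sum_{j\in Y}p(j)$. For a vector $\lambda\ge0$, define
$$E_\theta(Y)=\varphi_\theta(Y)-\lambda(Y),\qquad \mu_\lambda(\theta)=\min_{Y\subseteq N}E_\theta(Y).$$
By submodularity, $E_\theta$ has a unique largest minimizer.

LEMMA 1 (cf. [13], formulas (12) and (19)). *Let $w(1)\ge\dots\ge w(n)\ge w(n+1)=0$. For $0\le t\le n$, put $\lambda_t(j)=u(j)$ if $j\le t$ and $\lambda_t(j)=l(j)$ otherwise. A schedule with $F\le\theta$ exists if and only if $\mu_{\lambda_0}(\theta)=0$, and then*
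$$W(\theta)=-\sum_{t=1}^n\bigl(w(t)-w(t+1)\bigr)\mu_{\lambda_t}(\theta). \tag{2}$$

The cited formulas give the maximum of $\sum w(j)p(j)$, and (2) is obtained by subtracting it from $\sum w(j)u(j)$.

The $\theta$-axis splits into $O(n^2)$ intervals, called *cells*, inside each of which all functions $D_j$ are affine and the endpoints of the windows keep their order. On a cell every $E_\theta(Y)$ is affine in $\theta$, so $\mu_\lambda$ is concave and piecewise linear.

LEMMA 2. *If every function $\mu_\lambda$ has at most $b$ linear pieces on each cell, then the frontier has $O(n^3b)$ break points. They can be found in time polynomial in $b$ and the input length.*

*Proof.* The count follows from (2). For a given $\theta$, a minimizer of $E_\theta$ is found by a minimum cut computation in the network of [3]. It provides a supporting line of $\mu_\lambda$. The method of Eisner and Severance [2] recovers a concave function with $b$ pieces from $O(b)$ such computations. Apply it to $\lambda_0,\dots,\lambda_n$ on every cell, and use Lemma 1. □

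## 3. Identical and uniform machines: The polynomial cases.

The pieces of a concave function have distinct slopes. This settles two of the cases.

THEOREM 2. *Problems $P|r(j),\bar d(j)|(L_{\max},W)$ and $Q|r(j),\bar d(j)|(C_{\max},W)$ have $O(n^4)$ and $O(n^3m)$ break points, respectively, and are solvable in polynomial time.*

*Proof.* In the first problem, the integrand in (1) is an integer, and each endpoint of a window moves at rate 0 or 1. Extending one window by $\varepsilon$ increases (1) by at most $\varepsilon$. Hence the slope of $E_\theta(Y)$ on a cell lies in $\{0,\dots,n\}$.

In the second problem, the slope is $S(c)$, where $c$ is the number of jobs of $Y$ with $\bar d(j)>\theta$. It takes at most $m+1$ values. Lemma 2 applies in both cases. □

For problem $Q|\bar d(j)|(L_{\max},W)$, the slopes can take exponentially many values, so we need a different argument. Fix a cell. Call job $j$ *moving* if $D_j(\theta)=d(j)+\theta$ on the cell, and *fixed* otherwise.

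LEMMA 3. *Let all release dates be zero, let $F=L_{\max}$, and let $j\notin Y$. On a cell, $E_\theta(Y\cup\{j\})-E_\theta(Y)$ is nonincreasing in $\theta$ if $j$ is fixed, and nondecreasing if $j$ is moving.*

*Proof.* The difference equals $\int_0^{D_j(\theta)}s_{n_Y(\tau)+1}\,d\tau-\lambda(j)$. If $j$ is fixed, the range of integration is constant, and $n_Y(\tau)$ does not decrease with $\theta$.

If $j$ is moving, write the integral as $\int_{-\theta}^{d(j)}s_{n_Y(\tau+\theta)+1}\,d\tau$. The range now grows with $\theta$. The count $n_Y(\tau+\theta)$ does not increase, since every $D_i(\theta)-\theta$ is nonincreasing. □

LEMMA 4. *Let all release dates be zero, and let $F=L_{\max}$. Within a cell, the largest minimizer of $E_\theta$ is determined by the number of its moving jobs and the number of its fixed jobs.*

*Proof.* Renumber the jobs so that $D_1\ge\dots\ge D_n\ge D_{n+1}=0$, and write $Y[t]=|Y\cap\{1,\dots,t\}|$. Then
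$$\varphi_\theta(Y)=\sum_{t=1}^n\bigl(D_t(\theta)-D_{t+1}(\theta)\bigr)S(Y[t]). \tag{3}$$
Let $A$ and $B$ be the largest minimizers at $\theta'<\theta''$, and suppose that $|A|=|B|$. Split $B\setminus A$ into its moving jobs $U$ and its fixed jobs $V$. Split $A\setminus B$ into its fixed jobs $U'$ and its moving jobs $V'$.

We first show that for every nonempty $X\subseteq U$ there is an index $i\ge\min X$ with
$$X[i]<B[i]-A[i]. \tag{4}$$
We have $E_{\theta''}(B)\le E_{\theta''}(B\setminus X)$, and by Lemma 3 the same inequality holds at $\theta'$. If (4) fails for all $i\ge\min X$, then (3) and the concavity of $S$ give
$$E_{\theta'}(A\cup X)-E_{\theta'}(A)\le E_{\theta'}(B)-E_{\theta'}(B\setminus X)\le0.$$
This contradicts the choice of $A$. Symmetrically, for every nonempty $X\subseteq U'$ there is an $i\ge\min X$ with $X[i]<A[i]-B[i]$.

Let $U_t,V_t,U'_t,V'_t$ be the numbers of elements larger than $t$ in the four sets. We prove by downward induction on $t$ that
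$$U_t\le V'_t,\qquad U'_t\le V_t, \tag{5}$$
and that each inequality is strict if its left-hand side is positive. This is trivial for $t=n$. If $U_t>0$, apply (4) to $X=\{j\in U: j>t\}$. Since $|A|=|B|$, we obtain an index $i>t$ with
$$U_t-U_i<U'_i+V'_i-U_i-V_i.$$
By induction $U'_i\le V_i$, so $U_t<V'_i\le V'_t$. The second inequality is symmetric.

If $A$ and $B$ have equally many jobs of each kind, then $|U|=|V'|$ and $|U'|=|V|$. By the strict form of (5) with $t=0$, all four sets are empty. □

Thus Lemma 2 applies with $b=(n+1)^2$.

THEOREM 3. *Problem $Q|\bar d(j)|(L_{\max},W)$ has $O(n^5)$ break points and is solvable in polynomial time.*

## 4. A quadratic function with many minimizers.

We now construct a function of $2^k$ bounded integer variables whose minimizer displays $k$ digits of $\theta$. Only consecutive variables interact, and $\theta$ enters only the linear terms. These two properties will allow us to realize the function by jobs.

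Fix integers $k\ge1$ and $q\ge2$, and put
$$M=2kq,\qquad A=10M,\qquad a=(2A+4)q,\qquad b=2Aq.$$
All variables range over the integers in $[-M,M]$. For a vector $\mathbf x$, let $x_1$ and $x_*$ be its first and last components. Define $G_0(x)=\theta x$. For vectors $\mathbf y,\mathbf y'$ of length $2^i$, define
$$G_{i+1}(\mathbf y,\mathbf y')=a\,G_i(\mathbf y)+Az^2-4y_*z+b\,G_i(-\mathbf y'),\qquad z=y'_1-y_*. \tag{6}$$

Take any digits $z_1,\dots,z_k\in\{0,\dots,q-1\}$, and put $z_0=0$. Define
$$\rho_k=0,\qquad \rho_i=\frac{z_{i+1}+\rho_{i+1}/4}{q}\quad(0\le i<k). \tag{7}$$
All these numbers lie in $[0,1)$. Define also the vectors
$$\mathbf o^0=(0),\qquad \mathbf o^{i+1}=\bigl(\mathbf o^i,\ (z_i+z_{i+1})\mathbf 1-\mathbf o^i\bigr).$$
By induction, $\mathbf o^i$ begins with $0$, ends with $z_i$, and has entries of absolute value at most $2iq\le M$. The entry of $\mathbf o^k$ in position $2^i$ is $z_i$, so different digit sequences give different vectors $\mathbf o^k$.

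The next lemma says that a small price on the last variable does not change the optimal differences between the variables. That price is passed to the first variable, increased by $\rho_i$.

LEMMA 5. *Let $\theta=\rho_0$, $0\le i\le k$, and $|\pi|\le2$. The minimizers of*
$$H_i(\mathbf x,\pi)=G_i(\mathbf x)+\pi x_*-(\rho_i+\pi)x_1$$
*are exactly the admissible vectors of the form $x_1\mathbf 1+\mathbf o^i$.*

*Proof.* The function $H_0$ is identically zero. Assume the statement for some $i<k$, and put
$$\pi'=\frac{\pi-b\rho_i-4z_{i+1}}{a},\qquad \pi''=-\frac{\pi}{b}.$$
Since $a=b+4q$, we have $|\pi'|\le1+2/a\le2$. Also $|\pi''|\le2$. By (7), $a(\rho_i+\pi')=\rho_{i+1}+\pi$. Therefore
$$\begin{aligned}
aH_i(\mathbf y,\pi')&=aG_i(\mathbf y)+(\pi-b\rho_i-4z_{i+1})y_*-(\rho_{i+1}+\pi)y_1,\\
bH_i(-\mathbf y',\pi'')&=bG_i(-\mathbf y')+\pi y'_*+(b\rho_i-\pi)y'_1.
\end{aligned}$$
Comparison with (6) gives
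$$H_{i+1}\bigl((\mathbf y,\mathbf y'),\pi\bigr)=aH_i(\mathbf y,\pi')+bH_i(-\mathbf y',\pi'')+\Gamma, \tag{8}$$
where $\Gamma=Az^2+(\pi-b\rho_i)z-4y_*(z-z_{i+1})$.

Write $z=z_{i+1}+\delta$. Since $2Az_{i+1}-b\rho_i=-A\rho_{i+1}/2$, up to an additive constant we have
$$\Gamma=A\delta^2+\delta\,(\pi-4y_*-A\rho_{i+1}/2).$$
The expression in parentheses has absolute value at most $2+4M+A/2<A$. As $\delta$ is an integer, $\Gamma$ is smallest exactly when $\delta=0$, and its smallest value does not depend on $y_*$.

By induction, the three terms in (8) are all smallest exactly when
$$\mathbf y=y_1\mathbf 1+\mathbf o^i,\qquad \mathbf y'=y'_1\mathbf 1-\mathbf o^i,\qquad y'_1=y_*+z_{i+1}.$$
These conditions say that $(\mathbf y,\mathbf y')=y_1\mathbf 1+\mathbf o^{i+1}$. They can be met together, since $\mathbf o^{i+1}$ is admissible. □

LEMMA 6. *Let $L=2^k$ and $G=G_k+x_1^2$. There are $q^k$ different vectors, each of which is the unique minimizer of $G$ for some $\theta\in[0,1)$. Moreover,*
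$$G(\mathbf x)=\sum_{i=1}^Le_ix_i^2-\sum_{i=1}^{L-1}\kappa_ix_ix_{i+1}+\theta\sum_{i=1}^Lc_ix_i. \tag{9}$$
*Here $e_i\ge0$ are integers, $\kappa_i>0$ and $c_i$ are even integers, and all have absolute value $(kq)^{O(k)}$. The numbers $c_i$ take $k+1$ distinct values.*

*Proof.* Since $\rho_k=0$, we have $G_k=H_k(\cdot,0)$ at $\theta=\rho_0$. By Lemma 5, the unique minimizer of $G$ at this value is $\mathbf o^k$.

The two middle terms of (6) add up to $(A+4)y_*^2+A(y'_1)^2-(2A+4)y_*y'_1$. Negating all arguments of $G_i$ preserves its quadratic part. Hence (9) and the stated bounds follow by induction. The values of $c_i$ are $a^{k-t}(-b)^t$ for $0\le t\le k$. □

## 5. Identical and uniform machines, different release dates: Lower bounds.

Each variable of $G$ will be represented by the number of jobs that the set $Y$ selects from a group. Overlapping windows of consecutive groups produce the products in (9). Additional jobs, which belong to every minimizer, control the speeds that the groups encounter.

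Put $X_i=x_i+M\in\{0,\dots,2M\}$ and $h=4M$. Let $X_0=X_{L+1}=0$ and $\kappa_0=\kappa_L=2$. We write $\simeq$ for equality up to an affine function of $\theta$ that does not depend on the $X_i$.

The function $T(X)=X(X+1)/2$ satisfies $XX'=T(X+X')-T(X)-T(X')$. Thus (9) becomes
$$G\simeq\sum_{i=1}^L\bigl(\alpha_iX_i^2+(\beta_i+\theta c_i)X_i\bigr)-\sum_{i=0}^L\kappa_iT(X_i+X_{i+1}) \tag{10}$$
for some integers $\alpha_i\ge0$ and $\beta_i$. Define
$$\bar c=\max_i|c_i|,\qquad \Lambda=3\bar c+h\max_i\kappa_i+\max_i(|\beta_i|+h\alpha_i).$$
Throughout the construction, $0\le\theta\le1$.

For $1\le i\le L$, *group* $i$ consists of $2M$ jobs with the window
$$\bigl[\,3(i-1)\Lambda,\ (3i+1)\Lambda+v_i\theta\,\bigr],$$
where $0<v_i\le\Lambda$ is specified below. At most two groups, and hence at most $h$ of these jobs, are available at any time. In the *shared period* $[3i\Lambda,(3i+1)\Lambda]$, $0\le i\le L$, the available groups are $i$ and $i+1$, if they exist. Inside the *private period* $[(3i-1)\Lambda,3i\Lambda]$, $1\le i\le L$, only group $i$ is available.

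All other jobs are called *long*. The window of a long job lies in one of these periods.

LEMMA 7. *The speeds, the numbers $v_i$, and the long jobs can be chosen so that every set $Y$ that consists of all long jobs and $X_i$ jobs of each group $i$ satisfies*
$$\varphi_\theta(Y)\simeq\sum_{i=1}^L(\gamma_i+\theta c_i)X_i-\sum_{i=0}^L\kappa_iT(X_i+X_{i+1}), \tag{11}$$
*with integers $\gamma_i\ge\Lambda$. This can be done*

(a) *on $(k+4)h$ uniform machines, with $v(j)=1$ for all jobs;*

(b) *on $h$ identical machines, with positive integers $v(j)$.*

*In both cases there are $O(2^km)$ long jobs.*

*Proof.* (a) Put $v_i=1$ and $K=\bar c+4h$. The machines form blocks $0,1,\dots,k+3$, with $h$ machines each:

- block 0 has speed $K$;
- block 1 has speeds $K-1,K-2,\dots,K-h$;
- block 2 has speed $K-h$;
- for each distinct value $c$ among the $c_i$, in decreasing order, the next block has speed $\sigma(c)=(K+c)/2+h$.

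Since $0<\sigma(c)\le K-h$, the speeds are positive and nonincreasing.

Without the long jobs only block 0 matters, and the capacity (1) is $\sum_iK(4\Lambda+\theta)X_i$. Adding $\nu$ long jobs at a time when $X$ selected group jobs are available increases the integrand by $S(\nu+X)-KX$.

In shared period $i$, let $\tau=3i\Lambda$ and $X=X_i+X_{i+1}$. Introduce $h$ long jobs released at $\tau$ and $h$ long jobs released at $\tau+\kappa_i$, all with due date $\tau+\kappa_i+1$. For $0\le X\le h$,
$$S(h+X)=S(h)+KX-T(X),\qquad S(2h+X)=S(2h)+(K-h)X.$$
So these jobs increase the capacity by
$$\kappa_i\bigl(S(h+X)-KX\bigr)+(1+\theta)\bigl(S(2h+X)-KX\bigr)\simeq-\kappa_iT(X)-(1+\theta)hX.$$

In private period $i$, let $\tau=(3i-1)\Lambda$, and let $g\ge3$ be the block of speed $\sigma(c_i)$. Introduce $gh$ long jobs with the window $[\tau,\tau+1+\theta]$ and $gh$ long jobs with the window $[\tau+2,\tau+3+\theta]$. They increase the capacity by
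$$2(1+\theta)\bigl(S(gh+X_i)-KX_i\bigr)\simeq-2(1+\theta)\bigl(K-\sigma(c_i)\bigr)X_i.$$

Group $i$ meets two shared periods and one private period. Since $2h+2(K-\sigma(c_i))=K-c_i$, the total coefficient of $X_i$ outside the $T$-terms is
$$K(4\Lambda+\theta)-(1+\theta)(K-c_i)=(4K\Lambda-K+c_i)+\theta c_i.$$
This proves (11) with $\gamma_i=4K\Lambda-K+c_i\ge\Lambda$.

(b) Now $S(X)=\min\{X,h\}$. Put $v_i=2\bar c+c_i$. Without the long jobs, the capacity is $\sum_i(4\Lambda+v_i\theta)X_i$.

In shared period $i$, with $\tau$ and $X$ as before, introduce $h$ long jobs released at $\tau,\tau+\kappa_i,\dots,\tau+(h-1)\kappa_i$. Their windows all end at $\tau+h\kappa_i+\bar c\,\theta$. They increase the capacity by
$$\kappa_i\sum_{\nu=1}^h\min\{\nu,h-X\}+\bar c\,\theta(h-X)=\kappa_i\bigl(T(h)-T(X)\bigr)+\bar c\,\theta(h-X).$$
Summing over the shared periods gives (11) with $\gamma_i=4\Lambda$. □

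THEOREM 4. *For all $k\ge1$ and $q\ge2$, each of the problems $Q|r(j)|(L_{\max},W)$ and $P|r(j)|(L^v_{\max},W)$ has an instance with $m=O(k^2q)$ machines, $n=O(2^kk^2q)$ jobs, and at least $q^k-2$ break points. All jobs have $l(j)=0$ and $w(j)=1$, and the data are integers of $O(k\log(kq))$ bits.*

*In particular, there are instances with $O(\log^2n)$-bit data and at least $n^{(1/4-o(1))\log_2n}$ break points.*

*Proof.* Take the jobs and machines of Lemma 7, with $l(j)=0$ and $w(j)=1$. By Lemma 1,
$$W(\theta)=-\min_Y\{\varphi_\theta(Y)-u(Y)\}.$$
Give each long job $u(j)=2s_1\Lambda$. Adding it to any set increases the capacity by at most $s_1\Lambda$, so every minimizer contains all long jobs.

Give the $t$th job of group $i$, $1\le t\le2M$, the upper bound $\gamma_i-\beta_i-(2t-1)\alpha_i$. These numbers are positive and nonincreasing in $t$. The largest total of $X_i$ of them is therefore $(\gamma_i-\beta_i)X_i-\alpha_iX_i^2$. Subtracting these totals from (11) gives (10). Hence
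$$W(\theta)\simeq-\min_{\mathbf x}G(\mathbf x),\qquad 0\le\theta\le1.$$

A vector that is the unique minimizer of $G$ at some $\theta\in[0,1)$ remains so nearby, and no other vector defines the same affine function of $\theta$. By Lemma 6, the convex function $W$ has at least $q^k$ linear pieces on $[0,1]$. At most one of them is horizontal, so the frontier has at least $q^k-2$ break points.

The bounds on the size of the instance follow from Lemmas 6 and 7. For the last statement take $q=2^k$. Then $\log_2n=2k+O(\log k)$ and $q^k=2^{k^2}$. □

For $k\le q\le2^k$, the bound has the form $n^{\Omega(\log m)}$. In particular, the choice $q=k$ shows that $O(\log^3n)$ machines already give a superpolynomial frontier.

In the instances on uniform machines, at most four distinct windows overlap when $0\le\theta\le1$. Gusfield's halving argument [6] shows that, under such a restriction, the order of the exponent cannot be improved.

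THEOREM 5. *On identical or uniform machines, suppose that for every $\theta$ in an interval $J$, each time is interior to at most $\omega$ distinct windows. Then $W$ has $n^{O(\omega\log m)}$ break points on $J$.*

*Proof.* Fix a cell whose interior meets $J$, and put jobs with the same window into one class. Define the *state* of a class as the smaller of $m$ and the number of its jobs in $Y$. The states determine $\varphi_\theta(Y)$. For given states, $\lambda(Y)$ can be maximized in each class separately.

The endpoints of the windows cut time into fewer than $2n$ intervals. Form a layered graph with one layer for each interval. The nodes of a layer are the assignments of states to the classes available in that interval, so there are at most $B=(m+1)^\omega$ of them. Join consistent assignments in consecutive layers, and add a source and a sink. An arc entering a node costs the capacity of its interval, minus the best $\lambda$-values of the classes that begin there. Up to a constant that accounts for windows of length zero, $\mu_\lambda$ is the length of a shortest path.

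A sum or a minimum of concave piecewise-linear functions has at most as many pieces as these functions have in total. Splitting paths at a middle layer therefore shows that doubling the number of arcs multiplies the bound on the number of pieces by at most $2B$. Thus $\mu_\lambda$ has at most $(2B)^{\lceil\log_22n\rceil}$ pieces on the cell. Now apply (2) and sum over the cells. □

## 6. Unrelated machines: An exponential lower bound.

For unrelated machines we use linear programming duality. Suppose that machine $i$ offers $\ell_i$ units of time. Consider the relaxation
$$\min\Bigl\{\sum_jw(j)x(j):\ \sum_is_{ij}t_{ij}+x(j)=u(j),\ \ \sum_jt_{ij}\le\ell_i,\ \ t,x\ge0\Bigr\}. \tag{12}$$
Each job will either have $l(j)=0$ or be incompressible; in the latter case we write $w(j)=\infty$. The dual of (12) is to maximize, over machine prices $\pi\ge0$,
$$\sum_ju(j)\min\Bigl\{w(j),\ \min_{i:\,s_{ij}>0}\pi_i/s_{ij}\Bigr\}-\sum_i\ell_i\pi_i. \tag{13}$$

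We first design this function. Fix $k\ge2$, and put
$$\gamma_i=1+4^{-i},\qquad \varepsilon_i=20^{-i},\qquad \sigma_i=2^{-i}\quad(1\le i\le k),\qquad \eta=\varepsilon_k,\qquad \sigma_0=1/\eta.$$
The machines are $A_0,\dots,A_k$ and $B_1,\dots,B_k$. Write their prices as $\sigma_iy_i$ and $\sigma_iz_i$, respectively, and put $z_0=1$. Define
$$g_i=\varepsilon_i(z_i-y_i)-2\varepsilon_i\bigl[(y_{i-1}-y_i)^++(z_{i-1}-y_i)^++(z_i-\gamma_iy_{i-1})^++(z_i-\gamma_iz_{i-1})^+\bigr].$$
For a set $I$ of machines that contains $A_0$, and for $|\xi|<1$, let
$$g^\xi(\pi)=\sum_{i=1}^kg_i-\eta\,\xi\,\pi(I).$$

LEMMA 8. *There are $2^{k-1}$ different price vectors, each of which is the unique maximizer of $g^\xi$ for all $\xi$ in some open interval. In each of them, all $y_i$ and $z_i$ lie in $(e^{-1/3},e^{2/3})$.*

*Proof.* Consider the equations
$$y_i=\max\{y_{i-1},z_{i-1}\},\qquad z_i=\gamma_i\min\{y_{i-1},z_{i-1}\},\qquad 1\le i\le k. \tag{14}$$
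Moving $y_i$ or $z_i$ toward its value in (14) increases $g_i$ at a rate of at least $\varepsilon_i$. It changes $g_{i+1}$ at a rate of at most $\varepsilon_i/4$, and the term $\eta\xi\pi(I)$ at a rate of at most $\varepsilon_i/2$. Making these moves for $i=1,\dots,k$ in turn shows that, for fixed $y_0$, the unique maximizer is given by (14).

Thus all maximizers lie on a polygonal curve parameterized by $y_0$. The restriction of $g^\xi$ to this curve is a concave function of $y_0$, because it is a partial maximum of a concave function.

On the curve, the numbers $\zeta_i=\ln(y_i/z_i)$ satisfy $\zeta_i=|\zeta_{i-1}|-\ln\gamma_i$. Solve the equation $\zeta_{k-1}=0$ backward by $\zeta_{i-1}=\pm(\ln\gamma_i+\zeta_i)$. Since
$$|\zeta_i|\le\sum_{t>i}\ln\gamma_t<4^{-i}/3<\ln\gamma_i\qquad(i\ge1),$$
each step gives two distinct nonzero values. We obtain $2^{k-1}$ points of the curve, all with $|\zeta_0|<1/3$. As $\prod\gamma_i<e^{1/3}$, their coordinates lie in the stated interval. Near each point, $y_{k-1}$ and $z_{k-1}$ are affine in $y_0$ and cross each other. Hence $y_k$ changes slope, and the point is a corner of the curve.

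Fix one of these corners. Along the curve, every $y_i$ and $z_i$ has slope at most 2 in absolute value, and $\eta\pi(A_0)=y_0$. So each one-sided derivative of $g^\xi$ differs from $-\xi$ by at most $4\sum_i\varepsilon_i+4\eta<1/2$. Choose $\xi$ such that the two derivatives at the corner have sum zero.

If both were zero, the convex set of maximizers would contain a bent part of the curve, and hence a point off the curve. This is impossible. So the left derivative is positive and the right derivative is negative, and this remains true for nearby $\xi$. □

THEOREM 6. *For every $k\ge2$, problem $R||(C_{\max},W)$ has an instance with $6k+1$ jobs and $O(k)$-bit rational data whose frontier has at least $2^{k-1}$ segments. Every job has positive speed on at most two machines. The same holds for $R|r(j)|(C_{\max},W)$ with four machines.*

*Proof.* Rewrite each of the four penalty terms of $g_i$ by the identity $-(a-b)^+=\min\{a,b\}-a$. Represent $2\varepsilon_i\min\{a,b\}$ by a *link job* of stage $i$ with $u(j)=2\varepsilon_i$. If an argument of the minimum has the form $\pi/s$ for the price $\pi$ of some machine, the job has speed $s$ on that machine. If an argument is the constant $z_0$ or $\gamma_1z_0$, that constant is its unit cost $w(j)$. All other link jobs are incompressible, and all unspecified speeds are zero.

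The positive speeds of stage $i$ are at least $2^{-i}$. Its four jobs therefore need at most $8\cdot10^{-i}$ units of time in total.

Up to a constant, what remains of $\sum g_i$ is a linear function of the prices, with coefficients $\beta_H\in(-1,0)$ for the machines $H$. Let machine $H$ offer $\ell^0_H+\eta\xi$ units of time if $H\in I$, and $\ell_H^0$ units otherwise, where $\ell_H^0\ge2$. Give it an incompressible *filler job* of length $\ell^0_H+\beta_H$, which runs only on $H$, at speed 1. Then (13) equals $g^\xi$ plus a constant.

By Lemma 8 and duality, the value of (12) has $2^{k-1}$ linear pieces with negative slopes. They are distinct because the maximizers are unique. It remains to show that (12) gives $W$ on the intervals of Lemma 8.

*No release dates.* Let $I$ contain all machines, put $\ell^0_H=2$, and let $\theta=2+\eta\xi$. Every schedule gives a solution of (12). Conversely, in any solution of (12) the link jobs take less than one unit of time altogether. Process their parts one after another, and process the fillers in the remaining time.

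*Four machines.* Use one physical machine for each of the four families: $A_i$ with $i$ even, $A_i$ with $i$ odd, $B_i$ with $i$ even, and $B_i$ with $i$ odd. Represent $A_i$ and $B_i$ by the time block $[k-i,\,k-i+2]$ on their physical machines. The last blocks are those of $I=\{A_0,A_1,B_1,B_2\}$; let them end at $\theta=k+2+\eta\xi$ instead. Let $\ell_H^0$ be the length of block $H$ at $\xi=0$. Release each filler at the start of its block, and the link jobs of stage $i$ at time $k-i+1$.

Any solution of (12) can be scheduled. Process the link jobs of stage $i$ one after another in $[k-i+1,\,k-i+2]$, which lies in the blocks of indices $i-1$ and $i$, and then insert the fillers.

A schedule may also process a job in a later block of the same physical machine. For the prices of Lemma 8, later blocks are more expensive, since $\sigma_{i-2}\ge4\sigma_i$ and the ratio of any two of the numbers $y_i,z_i$ is less than $e$. These additional options therefore leave the value of (13) unchanged at those prices. By weak duality, they do not reduce the cost. □

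*Proof of Theorem 1.* The makespan is the special case of $L_{\max}$ with zero due dates. Hence cases (i)–(iii) follow from Theorems 2 and 3. Every other problem contains $Q|r(j)|(L_{\max},W)$ or $R||(C_{\max},W)$ as a special case, and Theorem 4 or Theorem 6 applies. □

## 7. Conclusion.

For the makespan and the maximum lateness, Theorem 1 determines which of the bicriteria problems considered here have frontiers of polynomial size when the number of machines is part of the input. In each polynomial case, the submodular formula of [13] yields a polynomial algorithm. In each of the other cases, no algorithm can list the break points in polynomial time.

We have not determined the exact worst-case size for $Q|r(j)|(L_{\max},W)$. Theorems 4 and 5 give $n^{\Theta(\log n)}$ over ranges of $\theta$ in which at most a fixed number $\omega\ge4$ of distinct windows overlap. For arbitrary windows, we do not know whether the frontier always has quasi-polynomial size. We also leave open whether Theorem 3 extends to the weighted lateness, for which the monotonicity in Lemma 3 can fail.
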